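# A Short Proof of the Sample Complexity Bound for Multiple Change Point Identification under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner makes noisy, adaptively chosen evaluations of a step function and must locate $N$ of its discontinuities with precision $\eta$ and confidence $1-\delta$. Graf and Thuot (2026) bounded the number of evaluations needed by a detection cost plus a localization cost. We give a short, self-contained proof of this bound, with smaller logarithmic factors. The proof uses a simpler algorithm, which samples one uniform grid and keeps the shortest windows in which a change is visible. The length of such a window determines the jump inside it up to a constant factor, so one scan isolates the change points, ranks them and sets their budgets. We also give a compact proof of the original statement for the original algorithm.

## 1 Introduction

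Many experiments look for the values of a control parameter at which a response changes abruptly. When measurements are noisy and expensive, it pays to choose each one in the light of the previous ones. The basic question is how many measurements are needed to locate the changes reliably.

We consider a step function on $[0,1]$ with $m$ change points. The $i$-th has jump $\Delta_i$ and lies at distance $s_i$ from the nearest other one (see Section 2). With the jumps ordered as $|\Delta_{(1)}|\ge\dots\ge|\Delta_{(m)}|$, the detection and localization complexities are
$$
H=\max_{i\le m}\frac1{s_i\Delta_i^2},\qquad H_N=\sum_{i=1}^N\frac1{\Delta_{(i)}^2}.
$$
For a finite action space, Lazzaro and Pike-Burke (2025b) showed that the optimal expected budget has order $H_N\log(1/\delta)$ as $\delta\to0$. Graf and Thuot (2026) obtained a non-asymptotic bound in terms of
$$
G(\rho)=\omega_1H\Big(\log\frac1\rho+\omega_2\Big)+H_N\Big(\log\frac1{\delta\eta}+\omega_3\Big),
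$$
where
$$
\omega_1=\log H,\qquad \omega_2=\max_{i\le m}\Big\{\log\Big(e\vee\log\frac1{s_i\Delta_i^2}\Big)+\log\frac1{s_i}\Big\},\qquad \omega_3=\log\big(N(1\vee\log H_N)\big).
$$
Their algorithm `LCP` takes as input $N,\delta,\eta$ and a tuning parameter $\rho$, which they write $\delta_{\mathrm{explore}}$. Their main theorem (Theorem 1 there) gives the following guarantees for $N\le m$, $0<\delta,\eta<1/4$ and $0<\rho\le1/4$. Here $\mathcal T$ is the number of evaluations and $c$ is a numerical constant.

- **(G1)** The output is correct with probability at least $1-\delta$.
- **(G2)** If $\rho=\delta$, then with probability at least $1-\delta$ the output is correct and $\mathcal T\le c\,G(\delta)$.
- **(G3)** If $\rho=1/4$, then $\mathbb E[\mathcal T]\le c\,G(1/4)$.

They state (G3) without the summand $\log4$. Since $\omega_2\ge1$, this only affects $c$.

Their proof analyzes a detection routine that samples each dyadic scale separately, a sequential routine that estimates and ranks the jumps, and a budget allocation based on these estimates. It then imports a theorem on single change point localization and analyzes a verification test.

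**Contributions.**

1. We prove (G1)–(G3) for a simpler algorithm with the same inputs and the same assumptions. It has no jump estimation routine and does not divide its budget among scales. The proof uses only Hoeffding's inequality and union bounds.
2. The same proof replaces $G(\rho)$ by the sharper quantity
$$
B(\rho)=H\log\frac H\rho+H_N\log\frac1{\delta\eta}.
$$
Thus $\log H$ is added to $\log(1/\rho)$ instead of multiplying it, and $\omega_2$ and $\omega_3$ disappear.
3. To cover the original statement literally, we also prove (G1)–(G3) for `LCP` itself, without importing any result. Points 1 and 2 do not depend on this supplement.

**Batch change point detection.** Preferring the shortest significant interval is the narrowest-over-threshold principle of Baranowski, Chen and Fryzlewicz (2019); see also Fryzlewicz (2024). Our scan is closest to the bottom-up aggregation of CUSUM tests in Pilliat, Carpentier and Verzelen (2023). The isolation argument in Lemma 1, and the scale $\Delta_i^{-2}\log n$ at which a jump becomes visible among $n$ observations, come from this literature. Our observation is that the selected length can serve as the jump estimate that the bandit problem requires.

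**Active change point detection.** Uniform pilot samples followed by local refinement appear in Hall and Molchanov (2003) and Lan, Banerjee and Michailidis (2009), and for several change points in Lu, Banerjee and Michailidis (2017). Our refinement is the backtracking walk of Feige, Raghavan, Peleg and Upfal (1994). Such walks were used for bandits by Cheshire, Ménard and Carpentier (2020), and for a single change point by Lazzaro and Pike-Burke (2025a). From Graf and Thuot (2026) we keep the plan of detecting, refining and verifying under a doubling schedule, as well as inequality (1) below.

**Outline.** Section 2 fixes the model. Section 3 gives the algorithm and the statements, and Section 4 compares the two approaches. Appendix A contains the whole proof. Appendix B treats `LCP`.

## 2 Problem formulation and notation

The unknown function is
$$
f(x)=\mu_0+\sum_{i=1}^m\Delta_i\mathbf 1\{x\ge x_i^*\},\qquad 0<x_1^*<\dots<x_m^*<1,\qquad 0<|\Delta_i|\le1 .
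$$
The number $m$ is also unknown. A query at $x\in[0,1]$ returns $f(x)$ plus noise, and the noise variables are i.i.d., centered and 1-subGaussian. The formula defines $f$ on all of $\mathbb R$. We allow queries outside $[0,1]$, since they can be made at the nearest endpoint, where $f$ has the same value.

Put $s_i=1\wedge\min_{j\ne i}|x_i^*-x_j^*|$, with $s_1=1$ if $m=1$. Then $H\ge1$ and $\sum_{i<m}s_i\le1$, so
$$
1\le H_N\le\sum_{i=1}^m\Delta_i^{-2}\le H\sum_{i=1}^ms_i\le2H. \tag{1}
$$

**Definition 1.** An output $0\le c_1<\dots<c_N\le1$ is *correct* if there are indices $i_1<\dots<i_N$ with $|c_v-x^*_{i_v}|\le\eta$ for all $v$.

All intervals have the form $J=(l,r]$, and we write $\Delta(J)=f(r)-f(l)$. Thus $\Delta(J)=0$ if $J$ contains no change point, and $\Delta(J)=\Delta_i$ if it contains only $x_i^*$. The *cells* of an interval $I$ form an infinite binary tree. The root is $I$, which has depth $0$ and is its own parent. The children of a cell are its two halves.

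By Hoeffding's inequality, if $Z$ is the difference of the averages of two disjoint sets of $w$ observations, then
$$
\mathbb P(|Z-\mathbb EZ|\ge u)\le2e^{-wu^2/4}. \tag{2}
$$
Every call to a subroutine draws fresh samples, so the probability bounds below hold conditionally on the past.

## 3 Algorithmic method and guarantees

The algorithm runs in stages $n=8,16,32,\dots$, with parameters
$$
L_n=4\log\frac{2n^4}\rho,\qquad R_n=\Big\lceil\log_2\frac{n^3}{\delta\eta}\Big\rceil .
$$

### 3.1 Detection of change points

**Procedure.** `Scan`$(n)$ takes one observation $y_j$ at $j/n$ for each integer $-n<j<2n$. Each pair $t,w\in\{1,\dots,n\}$ defines a *window*, a *contrast* and a *level*:
$$
\Big(\frac{t-w}n,\frac{t+w}n\Big],\qquad Z=\frac1w\sum_{j=0}^{w-1}(y_{t+j}-y_{t-1-j}),\qquad\gamma=\sqrt{L_n/w}.
$$
A window is *flagged* if $|Z|\ge2\gamma$. The procedure goes through the flagged windows by increasing length, breaking ties arbitrarily. It *keeps* each one that is disjoint from all those already kept.

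**Lemma 1.** *Suppose that $n\ge40HL_n$. With probability at least $1-\rho/n^2$, exactly $m$ windows are kept, each contains exactly one change point, and the level $\gamma$ of the one containing $x_i^*$ satisfies*
$$
\Delta_i^2/10\le\gamma^2\le\Delta_i^2 .
$$

### 3.2 Main algorithm and guarantees

All other samples are drawn by a single test. `Test`$(J,\gamma,q)$ queries each endpoint of $J$ exactly $q\lceil16/\gamma^2\rceil$ times. It is *positive* if the two averages differ by more than $\gamma/2$. By (2),
$$
\mathbb P(\text{positive})\le2e^{-q}\ \text{ if }\Delta(J)=0,\qquad \mathbb P(\text{negative})\le2e^{-q}\ \text{ if }|\Delta(J)|\ge\gamma. \tag{3}
$$

`Search`$(I,\gamma,R)$ starts at $I$ and makes $3R$ moves on the cells of $I$. At each move it applies `Test`$(\cdot,\gamma,5)$ to both children of the current cell. It goes to a positive child if there is one, and to the parent otherwise. It returns the cell of depth $R$ that contains the right endpoint of the last cell visited.

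**Lemma 2.** *If $I$ contains exactly one change point $x_i^*$ and $\gamma\le|\Delta_i|$, then `Search`$(I,\gamma,R)$ returns a cell containing $x_i^*$ with probability at least $1-2^{-R}$.*

> **Algorithm 1.** Input: $N,\delta,\eta,\rho$. For $n=8,16,32,\dots$:
>
> **(i) Detection.** Run `Scan`$(n)$. Let $I_1,\dots,I_N$ be the first $N$ windows kept, with levels $\gamma_1,\dots,\gamma_N$. Skip to the next stage if fewer than $N$ are kept, or if $R_n\sum_{v}\lceil16/\gamma_v^2\rceil>n$.
>
> **(ii) Refinement.** For each $v$, let $J_v=$ `Search`$(I_v,\gamma_v,R_n)$.
>
> **(iii) Verification.** If `Test`$(J_v,\gamma_v,R_n)$ is positive for every $v$, stop. Output the right endpoints of the $J_v$, projected onto $[0,1]$ and sorted.

**Theorem 1.** *Let $N\le m$, $0<\delta,\eta<1/4$ and $0<\rho\le1/4$. For a numerical constant $c$, Algorithm 1 has the following properties.*

1. *(Correctness) With probability at least $1-\delta$, it stops with a correct output.*
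2. *(High-probability bound) If $\rho=\delta$, then with probability at least $1-\delta$ the output is correct and $\mathcal T\le c\,B(\delta)$.*
3. *(Expectation bound) $\mathbb E[\mathcal T]\le c\,B(\rho)$.*

*Moreover, $B(\rho)\le4G(\rho)$ for $\delta\le\rho\le1/4$. In particular, Algorithm 1 satisfies (G1)–(G3).*

**Intuition.** Each side of the inequality in Lemma 1 has one use. The bound $\gamma\le|\Delta_i|$ makes tests at level $\gamma$ reliable. The bound $\gamma^2\ge\Delta_i^2/10$ makes them cheap: the first $N$ windows have the largest levels, so refining them costs $O(H_NR_n)$. A stage therefore succeeds with high probability once $n\gtrsim HL_n+H_NR_n$, which holds for $n\gtrsim B(\rho)$.

## 4 Discussion

**Comparison with Graf and Thuot (2026).** Their detection routine draws new samples at each of about $\log H$ scales. This causes the factor $\omega_1$ and leads to an implicit budget condition with iterated logarithms. Here all scales share one sample and one threshold parameter $L_n$. The saving pays for crude union bounds, with failure probabilities polynomial in $1/n$, and the budget condition is then solved by $\log u\le u$. Reading the jumps from the window lengths removes the estimation routine, the analysis of its ranking and the proportional allocation.

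**Optimality.** For $\delta\le1/H$, the detection term of $B(\delta)$ is at most $2H\log(1/\delta)$. This is the order of the detection term in the quantile lower bound that Graf and Thuot state for $N=m$ (their Theorem 2).

**Limitations.** We do not revisit the lower bounds, and we do not claim the sharper bound $B$ for `LCP`. Constants and running time are not optimized; the scan computes $n^2$ contrasts. When $N<m$, the term $H$ still involves all the change points.

## A Proofs of upper bounds

### A.1 Multiple change point detection

*Proof of Lemma 1.* By (2), a given window has $|Z-\mathbb EZ|\ge\gamma$ with probability at most $2e^{-L_n/4}=\rho/n^4$. Assume that this happens for none of the $n^2$ windows. Then every flagged window has $|\mathbb EZ|\ge\gamma$. Since $|\mathbb EZ|$ is at most the oscillation of $f$ on the closure of the window, we obtain:

$(*)$ A flagged window contains a change point. If it contains only $x_i^*$, its level is at most $|\Delta_i|$.

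Fix $i$, and let $W$ be the window with $t=\lceil nx_i^*\rceil$ and
$$
w=\lceil9L_n/\Delta_i^2\rceil\le10L_n/\Delta_i^2\le10L_nHs_i\le ns_i/4 .
$$
It contains $x_i^*$ and has length at most $s_i/2$, so it contains no other change point. As $(t-1)/n<x_i^*\le t/n$, its contrast has mean $\Delta_i$. Its level is at most $|\Delta_i|/3$, so $W$ is flagged.

By the selection rule, $W$ meets a kept window $I$, possibly $W$ itself, that is no longer than $W$. Every point of $I$ is then at distance less than $s_i$ from $x_i^*$. By $(*)$, $I$ contains $x_i^*$ and no other change point, and its level satisfies $\gamma^2\le\Delta_i^2$. Since $I$ is no longer than $W$, we also have $\gamma^2\ge L_n/w\ge\Delta_i^2/10$.

This gives $m$ kept windows. There are no others, because kept windows are disjoint and each contains a change point. ∎

### A.2 Single change point localization

Fix $x\in I$. Consider a walk on the cells of $I$ that starts at the root and always moves to a child or to the parent. If the current cell contains $x$, the *good* move is to the child containing $x$. Otherwise the good move is to the parent. All other moves are *bad*.

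**Lemma 3.** *Suppose that each of $S$ moves is bad with conditional probability at most $p$. With probability at least $1-(8p)^{S/3}$, the last cell is included in the cell of depth $\lceil S/3\rceil$ that contains $x$.*

*Proof.* Along the path from the root (excluded) to the current cell, let $\Phi$ be the number of cells that contain $x$ minus the number that do not. Initially $\Phi=0$. A good move increases $\Phi$ by one, and a bad move decreases it by at most one.

If fewer than $S/3$ moves are bad, then $\Phi\ge\lceil S/3\rceil$ at the end. The cells containing $x$ form an initial segment of the path, so the inclusion follows. By a union bound over sets of moves, at least $S/3$ moves are bad with probability at most $2^Sp^{S/3}$. ∎

*Proof of Lemma 2.* Take $x=x_i^*$. A cell $J$ has $|\Delta(J)|\ge\gamma$ if it contains $x$, and $\Delta(J)=0$ otherwise. So a move is good unless one of its two tests makes an error described in (3). This has probability at most $4e^{-5}<1/16$. Apply Lemma 3 with $S=3R$ and $p=1/16$. ∎

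### A.3 Proof of the main theorem

**Cost of a stage.** The scan uses at most $3n$ queries. Steps (ii) and (iii) use at most $(60R_n+2R_n)\sum_v\lceil16/\gamma_v^2\rceil$. By the check in step (i), stage $n$ costs at most $65n$. The same check ensures that $N\le n$ whenever these steps are run. In that case, since $R_n\ge3$,
$$
2Ne^{-R_n}\le N2^{-R_n}\le\delta/n^2. \tag{4}
$$

**Correctness.** By (3) and (4), the probability that step (iii) is ever positive on a cell without a change point is at most $\sum_{n=8,16,\dots}\delta/n^2=\delta/48$. Suppose that this does not happen and that the algorithm stops. The final cells $J_v$ are disjoint and have length at most $2\cdot2^{-R_n}\le\eta$. Each contains a change point, which lies in $(0,1)$, and hence each also contains its own projected right endpoint. So the output is correct.

**Success of a stage.** Suppose that
$$
n\ge40HL_n\qquad\text{and}\qquad n\ge170H_NR_n. \tag{5}
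$$
On the event of Lemma 1, the levels $\gamma_1,\dots,\gamma_N$ are at most $1$ and are the $N$ largest among the kept windows. Comparing them with the levels of the windows that contain the $N$ largest jumps gives
$$
\sum_v\lceil16/\gamma_v^2\rceil\le17\sum_v\gamma_v^{-2}\le170H_N .
$$
So the stage is not skipped. Lemma 2 applies to each $I_v$, and a successful search gives $|\Delta(J_v)|\ge\gamma_v$. By (3) and (4),
$$
\mathbb P(\text{the algorithm continues beyond stage }n)\le(\rho+2\delta)/n^2\le1/n^2. \tag{6}
$$

We have $L_n\le16\log(n/\rho)$ and $R_n\le5\log(n/(\delta\eta))$. By (1), condition (5) therefore follows from
$$
n\ge a\Big(H\log\frac n\rho+H_N\log\frac1{\delta\eta}\Big) \tag{7}
$$
with $a=1700$. For any $a\ge1$, the inequality $\log u\le u$ at $u=n/(2aH)$ gives $aH\log n\le n/2+aH\log(2aH)$. Since $H\le B(\rho)$, we conclude that
$$
\text{(7) holds for all }n\ge2a\,(1+\log(2a))\,B(\rho). \tag{8}
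$$
Let $n_0$ be the first power of two in this range, for $a=1700$. Then $n_0=O(B(\rho))$, and (6) holds at every stage $n\ge n_0$.

**Bound in expectation.** The stages up to $n_0$ cost at most $130n_0$ in total. For $n\ge n_0$, stage $2n$ costs at most $130n$ and is run with probability at most $n^{-2}$. Hence
$$
\mathbb E[\mathcal T]\le130n_0+\sum_{n=n_0,2n_0,4n_0,\dots}\frac{130}n\le131n_0 .
$$
This is point 3. In particular the algorithm stops almost surely, which completes point 1.

**Bound in high probability.** Let $\rho=\delta$. Except with probability $\delta/48+3\delta/n_0^2\le\delta$, the algorithm stops by stage $n_0$ with a correct output. Then $\mathcal T\le130n_0$, which is point 2.

**Comparison of $B$ and $G$.** Let $\delta\le\rho\le1/4$, and note that $\omega_1,\omega_3\ge0$ and $\omega_2\ge1$. If $H\ge e$, then $\omega_1\ge1$ and $\log(H/\rho)\le\omega_1(\omega_2+\log(1/\rho))$. If $H<e$, then $H\log(H/\rho)\le e\log(e/\delta)\le eH_N\log(1/(\delta\eta))$. In both cases $B(\rho)\le4G(\rho)$. ∎

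## B The original procedure

**Proposition 1.** *The algorithm `LCP` of Graf and Thuot (2026) satisfies (G1)–(G3).*

The proof follows their four steps. Lemma 3 replaces the imported localization theorem, and the single condition (7) covers the last three steps.

**Description of the procedure.** `LCP` runs stages $n=2^k\ge2N$. Put $\ell=\log(4/\rho)$ and $\delta_k=3\delta/(2\pi^2Nk^2)$. The *estimate* of an interval is the absolute difference of the sample averages at its endpoints. A stage is abandoned if step (i) or (ii) yields fewer than $N$ cells.

**(i) Detection.** For each depth $1\le d\le D=\lfloor\log_2(n/\ell)\rfloor$, sample every multiple of $2^{-d}$ in $[0,1]$ exactly $w_d=\lfloor n/(D(2^d+1))\rfloor$ times. Flag the cells of $(0,1]$ of depth $d$ whose estimate exceeds $\beta_d$, where $\beta_d^2=8\log(8D(2^d+1)/\rho)/w_d$. Keep the flagged cells that are minimal for inclusion. Let $M\le n$ be their number.

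**(ii) Jump estimation.** In round $r=1,2,\dots$, sample both endpoints of each unaccepted cell $2^{r-1}$ times. Accept a cell if its estimate is at least $2b_r$, where $b_r^2=2^{3-r}\log(4\pi^2Mr^2/(3\rho))$. Halt after a round if at least $N$ cells are accepted, and before a round if it would bring the cost of this step above $n$. Retain the accepted cells $I_1,\dots,I_N$ with the largest estimates $g_1\ge\dots\ge g_N$. Set $T_v=1\vee\lfloor ng_v^{-2}/\sum_{j\le N}g_j^{-2}\rfloor$.

**(iii) Refinement.** If $|I_v|\le2\eta$, let $c_v$ be the midpoint of $I_v$. Otherwise make $S=\lceil6\log(|I_v|/\eta)\rceil$ moves on the cells of $I_v$, and let $c_v$ be the midpoint of the last cell. Each move uses five averages of $\tau=\lfloor T_v/(5S)\rfloor$ samples: $z_0,z_4$ at the ends of $I_v$, and $z_1,z_2,z_3$ at the left end, midpoint and right end of the current cell. The walk goes to the parent if
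$$
\Big|\frac{z_0+z_1}2-\frac{z_3+z_4}2\Big|<\frac34\max\Big\{\Big|\frac{z_0+z_1+z_3}3-z_4\Big|,\ \Big|z_0-\frac{z_1+z_3+z_4}3\Big|\Big\}, \tag{9}
$$
and otherwise to the child with the larger estimate.

**(iv) Verification.** Sample both endpoints of $J_v=I_v\cap(c_v-\eta,c_v+\eta]$ exactly $\lfloor T_v/2\rfloor$ times. Output the $c_v$ if, for every $v$, we have $T_v\ge2$ and the estimate of $J_v$ exceeds $\theta_v=\sqrt{16\log(2/\delta_k)/T_v}$.

*Proof of Proposition 1.* A stage costs at most $2n+2\sum_vT_v\le5n$. When $T_v\ge2$, inequality (2) shows that an estimate in (iv) has error at least $\theta_v$ with probability at most $\delta_k$. The $J_v$ are disjoint, so a wrong output has probability at most $\sum_kN\delta_k\le\delta/4$.

Let $a=10^7$, $u=n/\ell$ and $\Lambda=\ell+\omega_2+\log\log u$. Call a stage *large* if it satisfies (7) and
$$
u\ge16,\qquad n\ge aH\Lambda\log u. \tag{10}
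$$
We show that a large stage fails to stop with probability at most $\rho/2+2N\delta_k\le\rho/2+\delta/4$.

*(i) Detection.* By (2), with probability at least $1-\rho/4$, every estimate at every depth $d$ has error less than $\beta_d$. Then every flagged cell contains a change point.

Fix $i$ and take $d=\lceil\log_2(2/s_i)\rceil$. We have $2^d\le4/s_i\le u$, so $d\le D\le2\log u$. By (10), $w_d\ge ns_i/(20\log u)\ge a\Lambda/(20\Delta_i^2)$. The logarithm in $\beta_d^2$ is at most $\Lambda+\log20\le2\Lambda$, so $\beta_d^2\le320\Delta_i^2/a\le\Delta_i^2/4$. Thus the cell of depth $d$ containing $x_i^*$ is flagged, and it contains no other change point. Since two cells are nested or disjoint, there are exactly $m$ minimal flagged cells, each with one change point.

*(ii) Jump estimation.* By (2), with probability at least $1-\rho/4$, every estimate in every round $r$ has error less than $b_r$. A cell with jump $\Delta$ that is accepted with estimate $g$ then has $g/2\le|\Delta|\le3g/2$. A cell still unaccepted after round $r$ has $|\Delta|<3b_r$.

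Every executed round has $r\le k$, and hence $b_r^2\le24\cdot2^{-r}\log(n/\rho)$. So a cell can request samples in round $r$ only if $2^r\le432\Delta^{-2}\log(n/\rho)$. By (1) and (7), the requests total at most $1728H\log(n/\rho)\le n$. The budget is therefore never exceeded, and at least $N$ cells are accepted.

Since $b_r$ decreases, all cells other than $I_1,\dots,I_{v-1}$ have $|\Delta|\le3g_v/2$. Thus $|\Delta_{(v)}|\le3g_v/2$ and $\sum_vg_v^{-2}\le9H_N/4$. With $\lambda=\log(n/(\delta\eta))$, it follows from (1) and (7) that
$$
T_v\,\Delta(I_v)^2\ge\frac n{18H_N}\ge\frac{a\lambda}{36}. \tag{11}
$$
Note also that $S\le6\lambda$ and $\log(2/\delta_k)\le3\lambda$.

*(iii) Refinement.* Write $\Delta=\Delta(I_v)$. If $|I_v|\le2\eta$, then $J_v=I_v$ contains the change point. Otherwise consider the walk. Without noise, the two sides of (9) are $|\Delta|$ and $|\Delta|/2$ when the current cell contains the change point, and $|\Delta|/2$ and $3|\Delta|/4$ when it does not. In the first case the two children have absolute jumps $|\Delta|$ and $0$. So the move is good whenever all five averages have error less than $|\Delta|/16$.

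By Hoeffding's inequality, Lemma 3 applies with $p=10e^{-\tau\Delta^2/512}$. By (11), we have $\tau\ge T_v/(10S)$, so the failure probability is at most
$$
(8p)^{S/3}\le\exp\big(9\lambda-T_v\Delta^2/15360\big)\le e^{-3\lambda}\le\delta_k .
$$
On success, $c_v$ and the change point lie in one cell of length at most $|I_v|2^{-S/3}\le\eta$. So $J_v$ contains the change point.

*(iv) Verification.* By (11), $\theta_v^2\le48\lambda/T_v\le\Delta^2/4$. So each test is passed with probability at least $1-\delta_k$. This proves the claim about large stages.

*Size of the large stages.* Put $\omega=1\vee\omega_1$, so that $\log\omega\le\omega_2\le2\omega$. Choose a numerical constant $K\ge16$ with $K\ge a\kappa^2$, where $\kappa=3+\log K$. At $n=K\omega H(\ell+\omega_2)$ we have $16\le u\le KH\omega(1+\omega)$. Hence $\log u\le\kappa\omega$ and $\Lambda\le\kappa(\ell+\omega_2)$, which gives (10). Condition (10) persists for larger $n$, because $\Lambda\log(u)/u$ decreases for $u\ge16$.

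Together with (8), this shows that all stages are large from some stage
$$
n_1=O\big(\omega H(\ell+\omega_2)+B(\rho)\big)
$$
onwards. For $\delta\le\rho\le1/4$ we have $n_1=O(G(\rho))$. Indeed, $\omega H(\ell+\omega_2)$ is at most $2G(\rho)$ if $H\ge e$, and at most $e(\ell+2)\le6G(\rho)$ if $H<e$.

*Conclusion.* Each large stage fails with conditional probability at most $1/4$, so stage $2^jn_1$ is run with probability at most $4^{-j}$. Hence
$$
\mathbb E[\mathcal T]\le5n_1+\sum_{j\ge0}5\cdot2^jn_1\,4^{-j}=15n_1 .
$$
This gives (G3) and almost sure termination, and so also (G1). If $\rho=\delta$, then except with probability $\delta/4+3\delta/4$, the output is correct and $\mathcal T\le10n_1$. This is (G2). ∎
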